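\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\title{How many rank intervals can be non-trivial when the centers are close?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous confidence intervals for the ranks of $n$ institutions often equal $[1,n]$. We determine how many of them can be shorter, over all procedures, randomized or not, which keep their level at every vector of centers, ties included. The observations are independent Gaussian with unit variance. Performance is measured as $n\to\infty$ for centers drawn uniformly from an interval of length $R=o(\sqrt{\log n})$. If $R=n^{-\gamma}$ and $m-1<1/(4\gamma)<m$ for an integer $m$, the best probability of obtaining any non-trivial interval tends to $\min(1,\alpha/w_m)$, where $w_m$ is the normalized outer weight of the $m$-point Gauss--Legendre rule. The critical exponent therefore depends on the confidence level. At $95\%$ the critical range is $n^{-1/32}$, although equality of the centers can be rejected from $n^{-1/4}$ on. For $R=n^{-o(1)}$ we find the largest attainable number of non-trivial intervals with its exact constant. One procedure, valid in finite samples and ignorant of $R$, reaches both the critical exponent and this number. For fixed $R$ it shortens more intervals than Tukey's method by a factor of order at least $(\log n)^{5/2}/(\log\log n)^2$.
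\end{abstract}

\section{Introduction}
A league table of hospitals or schools says little unless its ranks come with confidence intervals. When the institutions perform similarly, most of these intervals contain every possible rank. One would like to know whether a better method could avoid this, or whether the data allow nothing more.

Formally, we observe independent variables
\begin{equation}\label{model}
y_i\sim\mathcal N(\mu_i,1),\qquad i=1,\dots,n,
\end{equation}
and look for intervals which cover the ranks of all the centers $\mu_i$ with probability $1-\alpha$. Al Mohamad, van Zwet, Goeman and Solari \cite{Source} give tied centers a set of ranks, all of which must be covered, and build the intervals by the partitioning principle. They compare the likelihood ratio (LR) test with Tukey's honest significant difference (HSD) on centers drawn uniformly from an interval, and observe that the LR test still separates some centers at ranges where the HSD hardly separates any. We keep their notion of coverage and their design, and ask how far such an advantage can go.

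Earlier work falls into three groups. The first constructs simultaneous intervals for ranks, from simultaneous intervals for the centers or their differences \cite{Tukey,Klein,Mogstad} or by partitioning \cite{Source,EJS}. It is shown in \cite{EJS} that every valid procedure can be written as a partitioning procedure. In \cite{Tukey} the HSD is noted to be optimal among methods based on equal-width intervals for the differences, and optimality among all procedures is left open. The second group constructs confidence sets for the best center \cite{Gupta,Hansen,Zrnic,Kim}. The closest optimality theory we know is that of Kim and Ramdas \cite{Kim}, who find the minimax order of the gap needed to exclude a center from such a set. The third group concerns the widths of intervals for the values of the centers or of the winner \cite{Widths,Multiplicity}. To our knowledge, none of these works determines when a rank statement first becomes possible, or how many can be made.

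We answer both questions asymptotically for a uniform design of range $R=o(\sqrt{\log n})$. The obstacle is that the sample reveals only the first few moments of the centers. It cannot distinguish the uniform distribution from a Gauss quadrature rule with sufficiently many nodes, under which a proportion $w_m$ of the centers is tied for the best rank. Each claim that a center is not the best must allow for this possibility. Theorem \ref{main} shows that the resulting bound is exact. The matching procedure deduces from the whole sample that only a small proportion of the centers can be tied at the extremes. Its analysis needs an inequality on the joint mass of the two extremes, for which we know no reference.

Several tools are borrowed. Comparison of Gaussian mixtures by matching moments, and recovery of moments by Hermite polynomials, are used in \cite{Lepski,CaiLow,WuYang}, in the last of these together with Gauss quadrature. The bound on a single atom in terms of moments is classical \cite{Akhiezer}. Optimizing over a Kolmogorov--Smirnov band follows \cite{Donoho,Ignatiadis}, and the level is split as in Berger and Boos \cite{BergerBoos}.

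Section \ref{sec:def} fixes the objective and the notation. Section \ref{sec:bound} bounds the performance of every valid procedure, and Section \ref{sec:proc} constructs a matching one. Section \ref{sec:env} combines the two. Section \ref{sec:compare} draws the consequences for the LR test and the HSD. The inequality on the two extremes is proved in the appendix.

\section{Non-trivial confidence intervals for ranks}\label{sec:def}
\begin{definition}[valid procedure]
The set-rank of $\mu_i$ consists of the integers from $1+\#\{j:\mu_j<\mu_i\}$ to $\#\{j:\mu_j\le\mu_i\}$. A procedure returns integer intervals $I_1,\dots,I_n\subset[1,n]$, and may use randomization. It is valid if, for every $\mu\in\mathbb R^n$, with probability at least $1-\alpha$ each $I_i$ contains the set-rank of $\mu_i$. We write $N=\#\{i:I_i\ne[1,n]\}$.
\end{definition}

The level $\alpha\in(0,1)$ is fixed. Let $R=R_n>0$ and $r=R/2$. Under $\PP$ the centers are independent and uniform on $[-r,r]$, and the sample follows \eqref{model}. The distribution function and density of one observation are then denoted by $F$ and $f$, and $\bar F=1-F$. The standard Gaussian counterparts are $\Phi$, $\varphi$ and $\bar\Phi$.

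\begin{definition}[power envelope]
For $1\le s\le n$, $\beta_n(s)$ is the supremum of $\PP(N\ge s)$ over all valid procedures.
\end{definition}

The design serves only to measure performance; validity is required at every $\mu$. Put $L=\log n$. We assume throughout that $R=o(\sqrt L)$, and define
\begin{equation}\label{kappa}
\kappa=\frac{L}{2\log(L/R^2)},\qquad\text{so that}\qquad \kappa=o(L),\quad R\sqrt L=o(\kappa).
\end{equation}
If $R=n^{-\gamma+o(1)}$ with $\gamma>0$, then $\kappa\to1/(4\gamma)$. If $R=n^{-o(1)}$, which includes a fixed range, then $\kappa\to\infty$.

\paragraph{Gauss quadrature.}
We use the following facts from \cite{Szego}. Let $U$ be the uniform distribution on $[-1,1]$ and $P_m$ the Legendre polynomial. The Gauss rule $U_m$ is a symmetric probability distribution on the zeros of $P_m$ with the same first $2m-1$ moments as $U$. Its largest node $\xi_m$ has weight $w_m=1/\{(1-\xi_m^2)P_m'(\xi_m)^2\}$. Let $\ell_m$ be the polynomial of degree $m-1$ which is one at $\xi_m$ and zero at the other nodes. Then $\ell_m\ge1$ on $[\xi_m,\infty)$ and
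\begin{equation}\label{lagrange}
\int\ell_m^2\,dU=w_m,\qquad\int t\,\ell_m(t)^2\,dU(t)=w_m\xi_m.
\end{equation}
The Mehler--Heine formula states that $P_m(\cos(u/m))$ tends to the Bessel function $J_0(u)$, locally uniformly for complex $u$. If $j_0$ is the first positive zero of $J_0$, it follows that
\begin{equation}\label{MH}
1-\xi_m\sim\frac{j_0^2}{2m^2},\qquad w_m\sim\frac1{cm^2},\qquad c=J_1(j_0)^2=0.2695\ldots
\end{equation}

\paragraph{The scale of $N$.}
When $\kappa\to\infty$, define $z$ by $n\bar\Phi(z)=\kappa^2$, so that $z\sim\sqrt{2L}$, and put
\begin{equation}\label{Mn}
M_n=c\kappa^2\,\frac{e^{Rz-R^2/2}-1}{Rz}.
\end{equation}

\begin{lemma}\label{tail}
Let $\kappa\to\infty$. Then $M_n\to\infty$ and $M_n=n^{o(1)}$. For fixed $x>0$ define $\tau_x$ by $n\bar\Phi(\tau_x+r)=xc\kappa^2$. Then $n\bar F(\tau_x)\sim xM_n$, and $n\bar\Phi(\tau_x+r-h)\sim xc\kappa^2$ whenever $h=O(R/\kappa^2)$.
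\end{lemma}
\begin{proof}
By Mills' ratio, $z'=\tau_x+r$ equals $z+O(1/z)$. As $R=o(z)$, we have $\bar\Phi(z'-v)/\bar\Phi(z')\sim e^{zv-v^2/2}$ uniformly for $0\le v\le R$. Hence
\[
n\bar F(\tau_x)=\frac nR\int_0^R\bar\Phi(z'-v)\,dv\sim\frac{xc\kappa^2}{Rz}\int_0^R(z-v)e^{zv-v^2/2}\,dv=xM_n.
\]
The left side is at least $xc\kappa^2$, so $M_n\to\infty$. Also $M_n\le c\kappa^2e^{Rz}=n^{o(1)}$. The last claim holds because $hz\to0$ by \eqref{kappa}.
\end{proof}

\section{A bound for every valid procedure}\label{sec:bound}
Let $\QQ$ be the law under which the centers are drawn independently from a finitely supported distribution. Given $y_i$, consider the posterior probabilities that $\mu_i$ is the largest and the smallest support point, and let $p(y_i)$ be the smaller of the two. Write $p_{(1)}\le\dots\le p_{(n)}$ for the ordered values.

\begin{lemma}\label{posterior}
Every valid procedure satisfies
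\[
\mathbb E_\QQ\Big[1_{\{N\ge s\}}\Big(1-\prod_{k=1}^s(1-p_{(k)})\Big)\Big]\le\alpha.
\]
\end{lemma}
\begin{proof}
A non-trivial interval misses $n$ or $1$. In the first case it fails whenever its center is the largest support point, since the set-rank of such a center contains $n$. The second case is symmetric. Given the sample and the randomization, the centers are independent. The conditional probability of coverage is thus at most the product of $1-p(y_i)$ over the non-trivial intervals. On $\{N\ge s\}$ this is at most $\prod_{k\le s}(1-p_{(k)})$. Finally, the error probability under $\QQ$ is an average of error probabilities at fixed centers, so it is at most $\alpha$.
\end{proof}

The next lemma is the usual moment comparison \cite{CaiLow,WuYang}. We write $\He_k$ for the monic Hermite polynomials orthogonal for $\varphi$.

\begin{lemma}\label{close}
Fix $\varepsilon>0$. Let $G$ and $H$ be centered distributions on $[-1,1]$ with the same first $2m-1$ moments, where $m\ge(1+\varepsilon)\kappa$. Draw $\mu_1/r,\dots,\mu_n/r$ independently, either all from $G$ or all from $H$. The total variation distance between the two laws of the sample tends to zero.
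\end{lemma}
\begin{proof}
Let $f_G,f_H$ be the densities of one observation. Then $f_G-f_H=\varphi\sum_{k\ge2m}r^kd_k\He_k/k!$, where the moment differences satisfy $|d_k|\le2$. Jensen's inequality gives $f_H\ge e^{-r^2/2}\varphi$. With $T=\varepsilon L/2$, which exceeds $r^2$ for large $n$,
\[
\chi^2:=\int\frac{(f_G-f_H)^2}{f_H}\le4e^{r^2/2}\sum_{k\ge2m}\frac{r^{2k}}{k!}\le4e^{r^2/2+T}\Big(\frac{r^2}T\Big)^{2m}\le n^{-1-\varepsilon/2+o(1)}.
\]
The divergence between the two samples is $(1+\chi^2)^n-1$, which tends to zero.
\end{proof}

\begin{proposition}\label{upper}
(a) Fix $m,s\ge1$ and let $R=n^{-\gamma+o(1)}$ with $\gamma>1/(4m)$. Then
\[\limsup\beta_n(s)\le\frac{\alpha}{1-(1-w_m)^s}.\]
(b) If $\kappa\to\infty$ and $s_n/M_n\to t\in(0,\infty)$, then $\limsup\beta_n(s_n)\le\alpha/(1-e^{-t})$.
\end{proposition}
\begin{proof}
In both parts $\QQ$ draws $\mu_i/r$ from $U_m$. In (b) we take $m=\lceil(1+\varepsilon)\kappa\rceil$ with $0<\varepsilon<1$. By Lemma \ref{close}, it suffices to bound $\QQ(N\ge s)$.

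(a) Bayes' formula gives $p(y)\ge w_me^{-2r|y|-r^2/2}$, and $r\max_i|y_i|\to0$ in probability. So $p_{(1)}\ge w_m-o_\QQ(1)$, and Lemma \ref{posterior} gives the claim.

(b) Here $p(y)=w_m\varphi(|y|+r\xi_m)/f_{U_m}(y)$. This is at most $w_m$. It decreases with $|y|$, because its reciprocal is a positive combination of the functions $e^{r(u+\xi_m)|y|}$, with $u$ running over the nodes. Take $\tau=\tau_x$ with $x=(1-\varepsilon)t/2$, and let $S=\sum_ip(y_i)1_{\{|y_i|>\tau\}}$. By \eqref{MH} and Lemma \ref{tail},
\[
\mathbb E_\QQ S=2nw_m\bar\Phi(\tau+r\xi_m)\to t':=\frac{(1-\varepsilon)t}{(1+\varepsilon)^2},\qquad\mathrm{Var}_\QQ S\le w_m\mathbb E_\QQ S\to0.
\]
Under $\PP$, the number of $|y_i|>\tau$ is binomial with mean equivalent to $(1-\varepsilon)s_n\to\infty$. It is thus at most $s_n$ with probability tending to one, under $\PP$ and hence under $\QQ$. On this event $\prod_{k\le s_n}(1-p_{(k)})\le e^{-S}$. Lemma \ref{posterior} gives the bound $\alpha/(1-e^{-t'})$, and we let $\varepsilon\to0$.
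\end{proof}

\begin{remark}[the role of ties]
The design has no ties, but the bound uses validity at tied centers. If coverage were required only for distinct centers, one could remove rank $n$ from $\lfloor\alpha n\rfloor$ intervals chosen at random. Methods based on simultaneous confidence intervals for the differences cover set-ranks automatically, so the bound applies to them.
\end{remark}

\section{A procedure which reaches the bound}\label{sec:proc}
\subsection{The method}
Let $n>2/\alpha$ and choose an integer $1\le D\le\sqrt n$, the number of ranks to be removed from an interval. For $0\le s\le n$, \emph{rule $s$} tosses a fair coin. On heads, the $s$ centers with the smallest observations receive $[1,n-D]$. On tails, the $s$ centers with the largest observations receive $[D+1,n]$. All other intervals are $[1,n]$.

For $\nu\in\mathbb R^n$, let $e_s(\nu)$ be the error probability of rule $s$ when the centers are $\nu$, and let $F_\nu(t)=n^{-1}\sum_i\Phi(t-\nu_i)$, with density $f_\nu$. Let $\hat F$ be the empirical distribution function of the sample. The procedure has three steps.
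\begin{enumerate}
\item Form the set $\mathcal C=\{\nu\in\mathbb R^n:\|\hat F-F_\nu\|_\infty<2\sqrt{L/n}\}$.
\item For each $\nu$, let $s(\nu)$ be the largest $s$ with $e_s(\nu)\le\alpha-2/n$.
\item Apply rule $\hat s$, where $\hat s=\min_{\nu\in\mathcal C}s(\nu)$, or $\hat s=0$ if $\mathcal C$ is empty.
\end{enumerate}
It has $N=\hat s$ and uses neither $R$ nor the shape of the design. Each event $\{\nu\in\mathcal C\}$ is open, so $\hat s$ is measurable. We do not claim an efficient algorithm for the third step.

\begin{proposition}\label{valid}
The procedure is valid.
\end{proposition}
\begin{proof}
Fix $\mu$. Apply Hoeffding's inequality, with deviation $\sqrt{L/n}$, at the $n-1$ points where $F_\mu$ equals $1/n,\dots,(n-1)/n$. By monotonicity, $\|\hat F-F_\mu\|_\infty\le\sqrt{L/n}+1/n$ except with probability $2/n$. In that case $\mu\in\mathcal C$, so $\hat s\le s(\mu)$. An error of rule $\hat s$ is then an error of rule $s(\mu)$ with the same coin, which has probability at most $\alpha-2/n$.
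\end{proof}

\subsection{What the band reveals about the centers}
Call $\nu$ \emph{compatible} if $\|F_\nu-F\|_\infty\le\delta:=6\sqrt{L/n}$. Let $\nu'$ be obtained by clipping the coordinates of $\nu$ to $[-B,B]$, where $B=5\sqrt L$, and let $H_\nu$ be the empirical distribution of the $\nu_i'/r$. Clipping is monotone, so it cannot reduce the number of coordinates tied at either extreme.

\begin{lemma}\label{moments}
Fix $\varepsilon\in(0,1)$. For large $n$, every compatible $\nu$ and every polynomial $q$ of degree at most $2(1-\varepsilon)\kappa$ satisfy
\[\Big|\int q\,dH_\nu-\int q\,dU\Big|\le n^{-\varepsilon/3}\int|q|\,dU.\]
\end{lemma}
\begin{proof}
The proportion of coordinates above $B$ is at most $2(1-F_\nu(B))\le2(\delta+\bar\Phi(B-r))\le4\delta$, and likewise below $-B$. So $\Delta=F_{\nu'}-F$ satisfies $|\Delta|\le9\delta$. For $|t|\ge2B$ we also have $|\Delta(t)|\le\bar\Phi(|t|/2)\le e^{-t^2/8}$.

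For a standard Gaussian $Z$ we have $\mathbb E\He_k(u+Z)=u^k$ and $|\He_k(t)|=|\mathbb E(t+\mathrm iZ)^k|\le(|t|+\sqrt k)^k$. Let $1\le k\le L$. Then $|\He_{k-1}(t)|\le(11\sqrt L)^{k-1}$ for $|t|\le2B$. For $|t|>2B$ the same bound holds with an extra factor $(|t|/2B)^L\le e^{t^2/200}$. Integration by parts gives, with an absolute constant $C$,
\begin{equation}\label{raw}
\Big|\int t^k\,d(H_\nu-U)\Big|=\frac k{r^k}\Big|\int\He_{k-1}(t)\Delta(t)\,dt\Big|\le Ck\Big(\frac{22\sqrt L}R\Big)^k\delta.
\end{equation}
By the three-term recurrence, the absolute values of the coefficients of $P_k$ sum to at most $3^k$. For $1\le k\le2(1-\varepsilon)\kappa$, it follows from \eqref{kappa} that
\[\Big|\int P_k\,d(H_\nu-U)\Big|\le Ck(66\sqrt L/R)^k\delta\le n^{-\varepsilon/2+o(1)}.\]
The coefficient of $P_k$ in $q$ is at most $(2k+1)\int|q|\,dU$ in absolute value. Summing over $k$ costs a factor $O(L^2)$.
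\end{proof}

\begin{lemma}\label{edge}
Let $\kappa\to\infty$ and fix $\varepsilon\in(0,1/2)$. The following hold uniformly over compatible $\nu$.

(i) We have $\max_i\nu_i\ge r-O(R/\kappa^2)$, and the proportion of coordinates equal to the maximum is at most $(1+o(1))/\{c(1-2\varepsilon)^2\kappa^2\}$. The symmetric statement holds for the minimum.

(ii) We have $f_\nu(y)\ge(1-o(1))f(y)$ uniformly for $|y|\le2\sqrt L$.
\end{lemma}
\begin{proof}
(i) Let $m=\lfloor(1-2\varepsilon)\kappa\rfloor$, $k=\lfloor(1-\varepsilon)\kappa\rfloor$ and $q(t)=(t-\xi_m)\ell_k(t)^2$. By \eqref{lagrange} and Lemma \ref{moments},
\[\int q\,dH_\nu\ge w_k(\xi_k-\xi_m-2n^{-\varepsilon/3}).\]
This is positive for large $n$, since $\xi_k-\xi_m$ is of order $\kappa^{-2}$ by \eqref{MH}. The largest support point of $H_\nu$ therefore exceeds $\xi_m$, and $\max_i\nu_i\ge r\xi_m$. The mass of this point is at most $\int\ell_m^2\,dH_\nu\le(1+o(1))w_m$. Now use \eqref{MH}.

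(ii) Let $E_d$ be the Taylor polynomial of the exponential of an odd degree $d\in[\kappa/4,\kappa/2]$. Then $E_d(u)\le e^u$ for every real $u$. Put $q(t)=E_d(rty-r^2t^2/2)$, so that $f_{\nu'}(y)\ge\varphi(y)\int q\,dH_\nu$. For $|t|\le1$ the argument of $E_d$ is bounded by some $X=O(R\sqrt L)=o(d)$. The relative error of the Taylor approximation is then at most $e^{2X}X^{d+1}/(d+1)!\to0$. So $q>0$ on $[-1,1]$ and $\varphi(y)\int q\,dU\sim f(y)$. As $q$ has degree at most $\kappa$, Lemma \ref{moments} gives $f_{\nu'}(y)\ge(1-o(1))f(y)$. The clipped coordinates contribute at most $\varphi(3\sqrt L)$ to $f_{\nu'}(y)$, which is negligible against $f(y)\ge\varphi(2\sqrt L+r)$.
\end{proof}

When $\kappa$ is bounded we need a finer tool. For a finitely supported distribution $H$, let $a(H)$ and $b(H)$ be the masses of its largest and smallest support points.

\begin{lemma}\label{extremes}
Fix $m\ge2$. If the first $2m-2$ moments of finitely supported distributions $H_n$ converge to those of $U$, then $\limsup\{a(H_n)+b(H_n)\}\le2w_m$.
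\end{lemma}

The proof is in Appendix \ref{app}. With only $2m-2$ moments, either mass alone can exceed $w_m$, but their average cannot. This is the reason for the coin.

\subsection{The number of non-trivial intervals}
\begin{proposition}\label{lower}
(a) Fix $m\ge2$ and $s\ge1$ with $1-(1-w_m)^s<\alpha$. If $R=n^{-\gamma+o(1)}$ with $0<\gamma<1/(4m-4)$, then $\PP(\hat s\ge s)\to1$.

(b) If $\kappa\to\infty$ and $s_n/M_n\to t>0$ with $1-e^{-t}<\alpha$, then $\PP(\hat s\ge s_n)\to1$.
\end{proposition}
\begin{proof}
Under $\PP$ the observations are independent with distribution function $F$. The argument of Proposition \ref{valid} shows that, with probability tending to one, $\mathcal C$ is non-empty and all its members satisfy $\|F_\nu-F\|_\infty\le4\sqrt{L/n}$. It suffices to bound $e_s(\nu)$ by a constant smaller than $\alpha$, for large $n$ and all such $\nu$.

Let $T^+=\{i:\nu_i\ge\nu_{(n-D+1)}\}$ and $T^-=\{i:\nu_i\le\nu_{(D)}\}$. On heads, rule $s$ fails exactly when one of the $s$ smallest observations has its index in $T^+$. Tails is symmetric. Let $\nu^\circ$ be $\nu$ clipped to $[\nu_{(D)},\nu_{(n-D+1)}]$. This changes at most $2\sqrt n$ coordinates, so $\nu$ and $\nu^\circ$ are both compatible. The members of $T^+$ are tied at the maximum of $\nu^\circ$, and those of $T^-$ at its minimum.

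(a) Put $a=|T^+|/n$ and $b=|T^-|/n$. Since $m-1<\lim\kappa$, Lemmas \ref{moments} and \ref{extremes} applied to $\nu^\circ$ give $a+b\le2w_m+o(1)$ uniformly. Moving all centers to $\nu_{(n-D+1)}$, with the noise held fixed, lowers the observations in $T^+$ and raises the others. It thus preserves an error on heads. By exchangeability, the probability of no error on heads is at least $\binom{n-|T^+|}s/\binom ns=(1-a)^s+o(1)$. Convexity now gives
\[e_s(\nu)\le1-\frac{(1-a)^s+(1-b)^s}2+o(1)\le1-(1-w_m)^s+o(1).\]

(b) Choose $x>t$ and $\varepsilon\in(0,1/2)$ such that $x'=x/(1-2\varepsilon)^2$ satisfies $1-e^{-x'}<\alpha$. We have $\tau_x\sim\sqrt{2L}$ and $nF(-2\sqrt L)\to0$. Lemmas \ref{tail} and \ref{edge}(ii) therefore give $nF_\nu(-\tau_x)\ge(1-o(1))xM_n$. Under $\nu$, the number of observations below $-\tau_x$ has mean $nF_\nu(-\tau_x)$ and a smaller variance. It is at least $s_n$ with probability tending to one, uniformly in $\nu$. An error on heads then requires $y_i<-\tau_x$ for some $i\in T^+$. By Lemma \ref{edge}(i) applied to $\nu^\circ$, and Lemma \ref{tail}, this has probability at most
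\[1-\big\{1-\bar\Phi\big(\tau_x+r-O(R/\kappa^2)\big)\big\}^{|T^+|}\le1-e^{-x'}+o(1).\]
The same bound holds on tails.
\end{proof}

\section{The power envelope}\label{sec:env}
\begin{theorem}\label{main}
Consider model \eqref{model} with independent uniform centers of range $R=o(\sqrt{\log n})$.

(a) Let $R=n^{-\gamma+o(1)}$, where $m-1<1/(4\gamma)<m$ for an integer $m\ge1$. For every fixed $s\ge1$,
\[\beta_n(s)\to\min\Big\{1,\frac\alpha{1-(1-w_m)^s}\Big\}.\]

(b) Let $R=n^{-o(1)}$ and $s_n/M_n\to t\in(0,\infty)$, with $M_n$ as in \eqref{Mn}. Then
\[\beta_n(s_n)\to\min\Big\{1,\frac\alpha{1-e^{-t}}\Big\}.\]

Whenever the denominator is smaller than $\alpha$, the procedure of Section \ref{sec:proc} attains the limit.
\end{theorem}
\begin{proof}
Proposition \ref{upper} gives the upper bounds. Let $d$ be the denominator. If $d<\alpha$, use Proposition \ref{lower}. If $\alpha\le d<1$, choose $\alpha'\in(d,1)$. With probability $\alpha/\alpha'$ run the procedure with $\alpha'$ in place of $\alpha$, and otherwise return trivial intervals. This is valid, and its power tends to $\alpha/\alpha'$. Let $\alpha'\downarrow d$. Finally, $d=1$ occurs only for $m=1$. There we apply rule $s$ with probability $\alpha$ and rule $0$ otherwise.
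\end{proof}

In case (b), the largest number of non-trivial intervals obtainable with probability tending to one is thus $M_n\log\{1/(1-\alpha)\}$, to first order. For fixed $R$,
\begin{equation}\label{fixedR}
M_n\sim\frac{c\,e^{-R^2/2}}{4\sqrt2\,R}\;\frac{(\log n)^{3/2}}{(\log\log n)^2}\;e^{R\sqrt{2\log n}}.
\end{equation}
Since $D$ was arbitrary, removing $\lfloor\sqrt n\rfloor$ ranks from each of these intervals is asymptotically no harder than removing one.

\begin{example}[the critical range]
Suppose $\alpha$ is none of the $w_m$. Let $m$ be the first index with $w_m<\alpha$, put $\gamma^*=1/(4m-4)$, and let $R=n^{-\gamma}$. For $0<\gamma<\gamma^*$, Proposition \ref{lower} gives a non-trivial interval with probability tending to one. For $\gamma>\gamma^*$, Proposition \ref{upper} gives $\limsup\beta_n(1)\le\alpha/w_{m-1}<1$. At $\alpha=0.05$ the limits in Theorem \ref{main}(a) are as follows.
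\begin{center}\small
\begin{tabular}{c|ccccccccc}
$m$&1&2&3&4&5&6&7&8&9\\\hline
$w_m$&1&.5&.2778&.1739&.1185&.0857&.0647&.0506&.0406\\
$\lim\beta_n(1)$&.05&.10&.18&.287&.422&.584&.772&.988&1
\end{tabular}
\end{center}
The critical range is $n^{-1/20}$ at $90\%$ confidence and $n^{-1/32}$ at $95\%$.
\end{example}

A part of the staircase extends to other shapes of the design.

\begin{proposition}
Draw the $\mu_i/r$ independently from a fixed centered distribution $G$ on $[-1,1]$ with infinite support. Let $w$ be the smaller of the two outer weights of its $m$-point Gauss rule. If $R=n^{-\gamma+o(1)}$ with $m-1/2<1/(4\gamma)<m$, the limit in Theorem \ref{main}(a) holds with $w$ in place of $w_m$.
\end{proposition}
\begin{proof}
The proof of Proposition \ref{upper}(a) applies with the Gauss rule of $G$. For the converse, suppose that $w$ belongs to the largest node $\xi$, and let the coin always show heads; the other case is symmetric. Inequality \eqref{raw} holds with $G$ in place of $U$. So along compatible vectors the first $2m-1$ moments of $H_\nu$ converge to those of $G$. Let $u_n$ be the largest support point of $H_\nu$ and $\ell$ the analogue of $\ell_m$. From $\int(u_n-t)\ell^2\,dH_\nu\ge0$ and the analogue of \eqref{lagrange} we get $\liminf u_n\ge\xi$. Hence $\ell(u_n)\ge1-o(1)$ and $a(H_\nu)\le w+o(1)$. We conclude as in Proposition \ref{lower}(a) and Theorem \ref{main}.
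\end{proof}

\section{The likelihood ratio test and Tukey's pairwise comparison}\label{sec:compare}
\subsection{The cost of testing only correctly ordered hypotheses}
The algorithms of \cite{Source} test only the partitions obtained by placing $=$ or $<$ between neighbors in the empirical order, and report the ranks allowed by those which are not rejected. The top hypothesis is $\mu_1=\dots=\mu_n$.

\begin{proposition}
Let a procedure of this form be valid, with any choice of local tests. If $R=n^{-\gamma}$ and $\gamma>1/(4m)$, its test of the top hypothesis has power at most $\alpha/w_m+o(1)$ under $\PP$.
\end{proposition}
\begin{proof}
Among these partitions, only the top hypothesis gives rank $n$ to the center with the smallest observation. Rejecting it forces $N\ge1$, and Proposition \ref{upper}(a) applies.
\end{proof}

The LR test of the top hypothesis has $n-1$ degrees of freedom and a non-centrality parameter asymptotic in probability to $nR^2/12$. Its power tends to one for every $\gamma<1/4$, whereas the bound for $1/8<\gamma<1/4$ is $2\alpha$. So for $\alpha<1/2$ and large $n$, this test cannot be combined with the restriction to correctly ordered partitions without losing validity. This disagrees with the shortcut stated in Section 7 of \cite{Source}. The pooling used there yields blocks with ordered averages, but these blocks need not be consecutive in the empirical order.

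\subsection{Tukey's HSD}
Let $q$ be the quantile of order $1-\alpha$ of the range of $n$ independent standard Gaussian variables. The HSD gives $\mu_i$ a non-trivial interval exactly when $|y_i-y_j|>q$ for some $j$. Let $N_T$ count these centers.

\begin{proposition}
If $R=o(1/\sqrt L)$, then $\PP(N_T\ge1)\to\alpha$. If $R$ is fixed, then $N_T=O_\PP(e^{R\sqrt{2L}}/L)$.
\end{proposition}
\begin{proof}
Define $b$ by $n\bar\Phi(b)=1$, so that $b=\sqrt{2L}+o(1)$. If $W$ is the range of the noise, $b(W-2b)$ converges in law to a sum of two independent Gumbel variables. Thus $q=2b+O(1/b)$. The range of the sample differs from $W$ by at most $R$, which gives the first claim.

For fixed $R$ and $x=O(\log b)$, Mills' ratio gives
\[n\bar F(b+r+x/b)\asymp e^{-x}/b,\qquad n\bar F(b-r+x/b)\asymp e^{Rb-x}/b.\]
By the first relation, $\max_j|y_j|\le b+r+(C-\log b)/b$ except with probability $O(e^{-C})$. Every center counted by $N_T$ then has $|y_i|\ge b-r+(\log b-C')/b$, where $C'$ depends only on $C$ and $\alpha$. By the second relation, the expected number of such observations is $O(e^{Rb}/b^2)$.
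\end{proof}

For fixed $R$, comparison with \eqref{fixedR} shows that the procedure of Section \ref{sec:proc} shortens more intervals than the HSD by a factor of order at least $(\log n)^{5/2}/(\log\log n)^2$. For $R=1/\log n$ it shortens on the order of $(\log n/\log\log n)^2$ intervals, while the HSD shortens none with probability tending to $1-\alpha$. These comparisons are asymptotic and concern the number of shortened intervals, not their total length.

\appendix
\section{More details on the two extreme masses}\label{app}
Fix $m\ge2$ and write $P=P_m$, $p=P_{m-1}$ and $\xi=\xi_m$. We use the Christoffel--Darboux formula and the derivative relations \cite{Szego}
\begin{gather}
K(x):=\sum_{k<m}(2k+1)P_k(x)^2=m(P'p-p'P),\label{CD}\\
P'=xp'+mp,\quad(1-x^2)P'=m(p-xP),\quad(1-x^2)p'=m(xp-P).\label{deriv}
\end{gather}
Since $(2k+1)P_k=P_{k+1}'-P_{k-1}'$, the derivative of $K$ telescopes to $K'=2P'p'$. On $(\xi_{m-1},\infty)$ the polynomials $p,p',P'$ are positive. So $K$ increases there, and by \eqref{CD} the ratio $P/p$ increases from $-\infty$ to $\infty$. Let $x(\theta)$ be its inverse and $g(\theta)=1/K(x(\theta))$. Then $g$ is decreasing, and
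\[x(0)=\xi,\quad x(1)=1,\quad g(0)=w_m,\quad g(1)=1/m^2,\quad g(-\infty)=w_{m-1}.\]
The polynomial $P-\theta p$ has $m$ real zeros which interlace with those of $p$. With weights $1/K$, they form a probability distribution having the first $2m-2$ moments of $U$; this is the quasi-Gauss rule \cite[Chapter 1]{Akhiezer}. Its largest node is $x(\theta)$ and, by parity, its smallest is $-x(-\theta)$. Its outer weights are therefore $g(\theta)$ and $g(-\theta)$.

\begin{lemma}\label{quasi}
For all $\theta\ge0$, $\psi(\theta):=g(\theta)+g(-\theta)\le2w_m$.
\end{lemma}
\begin{proof}
For $m=2$, $\psi=1=2w_2$. For $m=3$, the middle node has $x^2\le1/3$, where $K(x)=\frac94-\frac92x^2+\frac{45}4x^4\le\frac94$. Hence $\psi\le1-\frac49=2w_3$.

Let $m\ge4$, so that $\xi\ge\xi_4>0.86$. Define $\sigma(\theta)$ as the value of $p'/P'$ at $x(\theta)$. It is positive. It is also decreasing, because the zeros of $p'$ and $P'$ interlace, these being consecutive orthogonal polynomials for the weight $1-x^2$. By \eqref{deriv},
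\begin{equation}\label{sigma}
\sigma(\theta)=\frac{x(\theta)-\theta}{1-\theta x(\theta)}\quad(\theta\ne1),\qquad\sigma(0)=\xi,\qquad\sigma(1)=\frac{m-1}{m+1}\ge\frac35.
\end{equation}
By \eqref{CD}, $K=mpP'(1-\theta\sigma)$ and $x'(\theta)=mp^2/K$. Therefore $\theta\sigma<1$ and
\begin{equation}\label{h}
h(\theta):=-\frac{g'(\theta)}{g(\theta)}=\frac2m\,\frac{\sigma(\theta)}{(1-\theta\sigma(\theta))^2}.
\end{equation}

\emph{The case $0<\theta\le1$.} Write $\sigma_\pm=\sigma(\pm\theta)$. Since $x(-\theta)\le\xi\le x(\theta)\le1$, \eqref{sigma} gives
\[\xi\le\sigma_-\le\frac{\xi+\theta}{1+\xi\theta}\le1,\qquad\sigma_+\ge\frac35,\qquad\sigma_+\ge\frac{\xi-\theta}{1-\xi\theta}.\]
We claim that $\sigma_+/\sigma_-\ge(1-3\theta/5)^2$. For $\theta\ge2/5$, the left side is at least $3/5$ and the right side at most $(19/25)^2<3/5$. For $\theta<2/5$,
\[1-\frac{\sigma_+}{\sigma_-}\le\frac{2\theta(1-\xi^2)}{\xi(1-\xi^2\theta^2)}\le\frac{0.53\,\theta}{0.86\cdot0.84}\le\theta,\]
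and $1-\theta\ge(1-3\theta/5)^2$. This proves the claim, which implies $\sigma_+/\sigma_-\ge(1-\theta\sigma_+)^2$. By \eqref{h},
\begin{equation}\label{ratio}
h(\theta)/h(-\theta)\ge(1+\theta\sigma_-)^2>1+\theta.
\end{equation}
Since $\sigma_-\le1$, we also have $h(-\theta)\le2/\{m(1+\theta)^2\}$. Integrating gives
\begin{equation}\label{left}
\log\frac{g(-\theta)}{g(0)}\le\frac{2\theta}{m(1+\theta)}\le\frac\theta{2(1+\theta)}.
\end{equation}
Suppose that $\psi(\theta)\ge2g(0)$. Then \eqref{left} and $e^{-u}\ge1-u$ give
\[\frac{g(\theta)}{g(-\theta)}\ge\frac{2g(0)}{g(-\theta)}-1\ge\frac1{1+\theta}.\]
With \eqref{ratio}, this yields $\psi'(\theta)=h(-\theta)g(-\theta)-h(\theta)g(\theta)<0$. As $\psi(0)=2g(0)$, the function $\psi$ cannot exceed $2g(0)$ on $[0,1]$.

\emph{The case $\theta>1$.} Here $\psi(\theta)\le g(1)+g(-\infty)$. For $m=4$ this is $\frac1{16}+\frac5{18}<\frac{18-\sqrt{30}}{36}=2w_4$. Let $m\ge5$, so that $\xi>0.9$. Using $\sigma\ge\sigma(1)$ on $[0,1]$ in \eqref{h}, we get
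\[\log\frac{g(0)}{g(1)}\ge\frac2m\,\frac{\sigma(1)}{1-\sigma(1)}=\frac{m-1}m\ge0.8.\]
For $t\ge1$ and $\sigma\ge\xi$ we have $\sigma/(1+t\sigma)^2\le1/\{\xi(1+t)^2\}$. Indeed, $1+t\sigma\ge\sigma(1+t)$ if $\sigma\le1$, and the left side decreases in $\sigma$ if $\sigma\ge1$. Integrating over $t\ge1$ and adding \eqref{left} at $\theta=1$ gives
\[\log\frac{g(-\infty)}{g(0)}\le\frac{1+1/\xi}m<0.43.\]
Since $e^{-0.8}+e^{0.43}<2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{extremes}]
Let $u_n$ and $-v_n$ be the largest and smallest support points of $H_n$. Passing to a subsequence, assume that $a(H_n)\to a$, $b(H_n)\to b$, $u_n\to u$ and $v_n\to v$. The means tend to zero, so $u,v\in[0,\infty]$.

If $u=\infty$, then $a=0$ because the second moments are bounded. If $u<\infty$, the limit of $\int(u_n-t)\ell_{m-1}^2\,dH_n\ge0$ and \eqref{lagrange} give $u\ge\xi_{m-1}$. The polynomial $Q(t)=\sum_{k<m}(2k+1)P_k(u)P_k(t)$ gives $aK(u)^2=aQ(u)^2\le\int Q^2\,dU=K(u)$. With the convention $1/K(\infty)=0$, and by symmetry,
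\[u,v\ge\xi_{m-1},\qquad a\le1/K(u),\qquad b\le1/K(v).\]
If $u,v\ge\xi$, both masses are at most $w_m$. Otherwise assume $v<\xi$, and write $v=x(-\theta^*)$ with $\theta^*\in(0,\infty]$. Take $0<\theta<\theta^*$ and put $v'=x(-\theta)>v$. We claim that $u\ge x(\theta)$, and may assume $u<\infty$. Factor
\[P-\theta p=(t-x(\theta))(t+v')q(t),\]
where $q$ has degree $m-2$ and is thus orthogonal to $P-\theta p$. For large $n$, the polynomial $(u_n-t)(t+v')q^2$ is non-negative on the support of $H_n$. Its degree is $2m-2$, so
\[0\le\int(u-t)(t+v')q^2\,dU=(u-x(\theta))\int(t+v')q^2\,dU.\]
The last integral may be computed with $U_{m-1}$. It is positive, because $v'>\xi_{m-1}$ and $q$ cannot vanish at all $m-1$ nodes. This proves the claim, and hence $a\le g(\theta)$. By Lemma \ref{quasi}, $a+g(-\theta)\le2w_m$. As $\theta\uparrow\theta^*$, $g(-\theta)$ tends to $1/K(v)\ge b$, which completes the proof.
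\end{proof}

\end{document}
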